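\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Nb}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Poi}{\mathrm{Poi}}

\title{A Sharp Threshold for Proportional Graph Coreset Selection\\ via Greedy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset of a clustered graph should represent every cluster in proportion to its size.
Shen and Cloninger proposed a greedy algorithm for this task that reads a few Laplacian columns per step, and computed its expected scores on the stochastic block model for a selected set fixed in advance.
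We analyze the random set that the algorithm actually returns.
With $n$ nodes, degree $d\to\infty$ and a fixed number $s$ of candidates per step, we prove proportional sampling with high probability, with explicit rates, for coresets smaller than $\rho_*n/d$ or much larger than $n/d$.
Here $\rho_*\approx0.904$ for $s=2$ and $\rho_*=1$ for $s\ge3$.
The constant is sharp: just above it, the algorithm can oversample a cluster by a constant fraction.
We then give a feedback rule with the same time and memory cost that has no such failure and needs neither equal degrees nor weak connections between clusters.
At $d=\sqrt n$, it estimates cluster proportions and means of band-limited signals from $T$ nodes with error $O(T^{-3/4}\sqrt{\log n})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Surveys of a social network and measurements in a sensor network often have the same goal, which is the average of a quantity over all nodes. When each observation is expensive, one measures only a small \emph{coreset} of nodes. If the quantity is nearly constant on communities, the accuracy of the estimate depends mainly on whether each community receives its share of the coreset.

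Existing constructions are either optimization based \citep{anis,linderman,vahidian,cm} or randomized \citep{puy,gupta}. Some improve on the Monte Carlo rate $T^{-1/2}$ for $T$ samples. The determinantal samplers of \citet{gupta} do so on geometric graphs, for example. These methods process the whole graph. Self-repellent random walks \citep{doshi} use local information, and their variance guarantees concern the long-time limit on a fixed graph.

The closest work is that of \citet{sc}. Their Greedy Graph Coreset Selection (GGCS) algorithm reads a small random batch of Laplacian columns at each step and keeps the column most nearly orthogonal to the sum of the previous choices. Their main theorem (Theorem~2 there) concerns the stochastic block model (SBM) and a \emph{deterministic} selected set. It says that, up to a remainder, the \emph{expected} score is smallest in the least represented cluster. This does not control the output, because the selected set depends on the graph and the algorithm compares absolute values of random scores. Accordingly, their mean estimation bound (Theorem~3 there) takes balance of the output as a hypothesis. We know of no earlier result that establishes this hypothesis.

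Our contributions are the following.
\begin{itemize}
\item We prove that the output of GGCS is proportional with high probability, with explicit rates, when $Td/n$ stays below a constant $\rho_*$ or tends to infinity. The degree $d$ may diverge arbitrarily slowly. In part of this range the rate is better than $T^{-1/2}$.
\item We prove that $\rho_*$ is sharp for every fixed batch size. For batches of two we determine exactly the limits of $Td/n$ at which proportional sampling is guaranteed.
\item We give a rule with the same cost that is proportional at all coreset sizes, on a larger class of block models. It dispenses with the balanced degree assumption, whose relaxation \citet{sc} list as future work.
\item We obtain mean estimation bounds that assume nothing about the output. They remove a factor $\sqrt n$ from the imbalance term of the earlier bound.
\end{itemize}

Several ideas come from elsewhere. We treat GGCS as a multiple-choice allocation process \citep{azar} with noisy comparisons \citep{los}, although here the noise comes from the graph and can reverse the preference systematically. The drift arguments are in the style of \citet{hajek}. The feedback rule is a form of online thinning \citep{dwivedi}. Making the bias linear in the current discrepancy is the idea behind the self-balancing walk of \citet{als} and the linear-feedback thinning of \citet{ejj}.

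\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} evaluates them in examples, and Section~\ref{sec:concl} lists open questions. The assumptions are in Appendix~\ref{app:ass} and all proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Laplacian and Paley-Wiener Space}

We consider a simple graph $G$ on $V=\{1,\dots,n\}$ with adjacency matrix $A$, neighborhoods $\Nb(i)$, degrees $d_i$ and degree matrix $D$. The Laplacian $L=D-A$ has eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$. The Paley-Wiener space $PW_\omega(L)$ is spanned by the eigenvectors with eigenvalue at most $\omega$. We measure signals in the root mean square norm $\|f\|_n=\|f\|_2/\sqrt n$.

\subsection{Coreset Errors and Scaling Parameters}

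Let $V_1,\dots,V_K$ be the clusters, with sizes $n_a$ and proportions $\pi_a=n_a/n$. For a coreset $S$ of size $T$, let $m_a$ count its members in $V_a$. Let $\hat\mu_S(f)$ and $\mu(f)$ be the averages of $f$ over $S$ and $V$. Repeated nodes are counted with multiplicity. For $\omega\in(\lambda_{K-1},\lambda_K)$ define
\[
\I(S)=\max_a\Big|\frac{m_a}{T}-\pi_a\Big|,\qquad
\mathcal E(S)=\sup_{f\in PW_\omega(L),\ \|f\|_n\le1}|\hat\mu_S(f)-\mu(f)|.
\]
In the model of \citet{sc}, the edge probability inside $V_a$ is $d/n_a$, and edge probabilities between clusters are at most $q_{\max}$. We put
\[
\beta=\frac{nq_{\max}}{d},\qquad \rho=\frac{Td}{n},\qquad \nu=\frac{Td^2}{n}.
\]
Thus $\rho$ is about the average number of selected neighbors of a node. Limits are taken as $n\to\infty$, and ``whp'' means with probability $1-o(1)$. We write $Y=O_{\P}(\varepsilon)$ if $Y/\varepsilon$ is bounded in probability.

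\section{Graph Coreset Selection}\label{sec:alg}

\subsection{The Greedy Method}

Algorithm~\ref{alg:g} is GGCS. The original description does not cover a batch in which every node is already selected. We redraw such a batch.

\begin{algorithm}[ht]
\caption{Greedy Graph Coreset Selection \citep{sc}}\label{alg:g}
\begin{algorithmic}[1]
\REQUIRE column access to $L$, coreset size $T$, batch size $s$
\STATE $S\leftarrow\emptyset$, $\mathbf b\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE Draw uniform $s$-subsets $\mathcal C$ of $V$ until $\mathcal C\not\subseteq S$
\STATE Choose $i\in\mathcal C\setminus S$ minimizing $|L_{:,i}^\top\mathbf b|$, with uniform tie-breaking
\STATE $S\leftarrow S\cup\{i\}$, $\mathbf b\leftarrow\mathbf b-L_{:,i}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proposed Feedback Method}

Suppose all degrees are at least two. Let $H$ be the transition matrix of two non-backtracking random walk steps:
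\[
H_{ji}=\frac{\one[i\ne j]}{d_j}\sum_{k\in\Nb(i)\cap\Nb(j)}\frac1{d_k-1}.
\]
Its rows sum to one. If $x$ is the vector of selection counts, then $(Hx)_j$ estimates the sampling density near $j$, whatever the degree of $j$. Algorithm~\ref{alg:f} favors the candidate with the lower estimate. Its output is a multiset.

\begin{algorithm}[ht]
\caption{Feedback Graph Coreset Selection}\label{alg:f}
\begin{algorithmic}[1]
\REQUIRE column access to $L$, the degrees, coreset size $T$, parameter $Q>0$
\STATE $x\leftarrow0$, $y\leftarrow0$
\FOR{$t=1,\dots,T$}
\STATE Draw $i,j\in V$ independently and uniformly
\STATE For $v\in\{i,j\}$ compute $h_v=d_v^{-1}\sum_{k\in\Nb(v)}(y_k-x_v)/(d_k-1)$, which equals $(Hx)_v$
\STATE Set $v=i$ with probability $\frac12+\frac{n}{2Q}(h_j-h_i)$, clipped to $[0,1]$, and $v=j$ otherwise
\STATE $x_v\leftarrow x_v+1$, $y\leftarrow y+A_{:,v}$
\ENDFOR
\RETURN the multiset $S$ with multiplicities $x$
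\end{algorithmic}
\end{algorithm}

\paragraph{Time and memory cost.}
Algorithm~\ref{alg:f} reads two columns per step. After initialization it takes $O(Td_{\max})$ time, and it uses $O(n)$ memory, as GGCS does for fixed $s$. Its one extra requirement is the degrees of the neighbors of a candidate. These can be stored within the same memory bound, or read from the candidate's column of the normalized Laplacian.

\section{Theoretical Analysis}\label{sec:theory}

Assumptions~\ref{a:sbm}--\ref{a:bal} in Appendix~\ref{app:ass} are those of \citet{sc}, taken with a fixed number of clusters of comparable sizes. They give $d\to\infty$ and $\beta\to0$. In all statements about GGCS, $s\ge2$ is fixed, $T\to\infty$ and $T\le n/2$.

\subsection{Balanced Cluster Proportion}

We start from an identity that follows from Lemma~1 of \citet{sc}.

\begin{lemma}[Exact Score]\label{lem:score}
Let $S$ be the current selection and $y_k=|\Nb(k)\cap S|$. The score of $j\notin S$ is
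\begin{equation}\label{eq:score}
Z_j:=L_{:,j}^\top\mathbf b=\sum_{i\in\Nb(j)\cap S}(d_i+d_j)-W_j,\qquad W_j:=\sum_{k\in\Nb(j)}y_k.
\end{equation}
\end{lemma}

Define $\rho_*=1$ if $s\ge3$. If $s=2$, let $\rho_*\approx0.904$ be the positive root of
\[
\sum_{N\ge1}\frac{\rho_*^{2N}}{(N!)^2}=1.
\]

\begin{theorem}[Proportional Sampling with High Probability]\label{thm:main}
Under Assumptions~\ref{a:sbm}--\ref{a:bal}, let $S$ be the output of Algorithm~\ref{alg:g}.
\begin{enumerate}
\item[(i)] If $\limsup\rho<\rho_*$, then
\[
\I(S)=O_{\P}\bigg(\frac{1}{(1+\nu)^{1/4}}\sqrt{\frac{\log T}{T}}+\frac{\log T}{T}+\frac1{\sqrt d}+\beta\bigg).
\]
\item[(ii)] If $\rho\to\infty$, then $\I(S)=O_{\P}(\rho^{-1/2}+\beta)$.
\end{enumerate}
Moreover, $\I(S)\to0$ in probability whenever $\limsup\rho\le\rho_*$.
\end{theorem}

The probability in Theorem~\ref{thm:main} is over both the graph and the entire adaptive run. The next theorem shows that $\rho_*$ cannot be increased, and that $\rho\to\infty$ cannot be replaced by a large constant.

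\begin{theorem}[Sharpness of the Threshold]\label{thm:fail}
Under Assumptions~\ref{a:sbm}--\ref{a:bal}, let $K=2$, let $\pi_1$ converge to a limit below $1/2$, and let $\beta/(d^{-1/2}+T^{-1}\log T)\to\infty$. Suppose $\rho\to r$, where
\[
r\in(\rho_*,\infty)\ \text{ if }s=2,\qquad r\in(1,2)\cup(r_s,\infty)\ \text{ if }s\ge3,
\]
and $r_s<\infty$ is a suitable constant depending only on $s$. Then there is $c>0$ such that the output of Algorithm~\ref{alg:g} satisfies $m_2/T\ge\pi_2+c$ whp.
\end{theorem}

Such models exist for every $d\to\infty$ with $d=o(n)$. For $s=2$ and $\rho\to r\in[0,\infty]$, the two theorems give a complete answer: GGCS is asymptotically proportional on all models satisfying the assumptions if and only if $r\le\rho_*$ or $r=\infty$.

The mechanism can be described informally. Call $y_j$ the \emph{level} of $j$, and let $\tau_a=dm_a/n_a$. By \eqref{eq:score}, a node of $V_a$ at level $N$ has score close to $d(2N-\tau_a)$, and $N$ is roughly $\Poi(\tau_a)$. Averaging gives $d\tau_a$, the expectation found by \citet{sc}. When $\rho$ is bounded, however, the algorithm sees $|2N-\tau_a|$ and not its average. For $\tau_a<2$ this increases with $\tau_a$ at level zero and decreases at every other level. Comparisons at level zero therefore restore balance, while comparisons at higher levels destroy it. The second effect takes over at $\rho_*$.

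\subsection{Balanced Proportion at Every Coreset Size}

The guarantee for Algorithm~\ref{alg:f} comes from a bound that does not use a random graph model.

\begin{lemma}[Error Bound on a Fixed Graph]\label{lem:fixed}
Let $G$ satisfy $d_{\min}\ge2$ and $d_{\max}\le\kappa d_{\min}$, and let $M=\max_{i,j}H_{ij}$. There is a constant $C_\kappa$ with the following property. If $T\le n$ and $Q\ge C_\kappa(\sqrt{nMT\log n}+nM\log n)$, then for all $f,g\in\mathbb R^n$ the output of Algorithm~\ref{alg:f} satisfies
\[
\E|\hat\mu_S(f)-\mu(f)|^2\le C_\kappa\bigg(\frac{Q}{T^2}\|g\|_n^2+\frac1T\big\|f-\mu(f)\one-H^\top g\big\|_n^2\bigg).
\]
\end{lemma}

Assumption~\ref{a:gen} asks only for a well-conditioned matrix of edge probabilities and degrees of order $d\ge C_1\log n$. Define
\[
T_0=\Big(1+\frac{n\log n}{d^2}\Big)\log n.
\]

\begin{theorem}[Proportional Sampling without Balanced Degrees]\label{thm:fb}
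Under Assumptions~\ref{a:sbm} and~\ref{a:gen}, run Algorithm~\ref{alg:f} with $Q=C_0(\sqrt{T_0T}+T_0)$, where $C_0$ is a sufficiently large constant. Then whp the graph is such that, for every $T\le n$,
\begin{equation}\label{eq:fb}
\E[\I(S)^2\mid G]\le\frac CT\min\Big\{1,\sqrt{T_0/T}\Big\}.
\end{equation}
\end{theorem}

So Algorithm~\ref{alg:f} always attains the Monte Carlo rate, and it improves on that rate by an unbounded factor once $T/T_0\to\infty$.

\subsection{Mean Estimation of Band-limited Signals}

\begin{theorem}[Mean Estimation Error]\label{thm:mean}
Under Assumptions~\ref{a:sbm}--\ref{a:bal}, let $d\ge C_1\log n$ with $C_1$ sufficiently large. Then whp $\lambda_K-\lambda_{K-1}\ge d/4$, and the following hold.
\begin{enumerate}
\item[(i)] The output of Algorithm~\ref{alg:g} satisfies
\[
\mathcal E(S)=\bigg(\sum_a\frac{(m_a/T-\pi_a)^2}{\pi_a}\bigg)^{1/2}+O_{\P}\big(\sqrt{\beta/d}\,\big).
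\]
Hence $\mathcal E(S)$ obeys the bounds of Theorem~\ref{thm:main}, and is whp bounded away from zero in the setting of Theorem~\ref{thm:fail}.
\item[(ii)] For Algorithm~\ref{alg:f} with $Q$ as in Theorem~\ref{thm:fb}, whp \eqref{eq:fb} holds with $\mathcal E(S)$ in place of $\I(S)$.
\end{enumerate}
\end{theorem}

In our normalization, Theorem~3 of \citet{sc} reads
$\mathcal E(S)\le\sqrt{Kn}\,\big(\sqrt{2K}\,\I(S)+4\|E\|_2/(\Delta\sqrt T)\big)$,
where $E$ is the Laplacian of the edges between clusters and $\Delta=\lambda_K-\lambda_{K-1}$. On the SBM, part~(i) removes the factor $\sqrt n$ from the first term, replaces the second term by $O_{\P}(\sqrt{\beta/d})$, and gives a matching lower bound.

\section{Examples}\label{sec:ex}

We evaluate the theorems at $d=\sqrt n$, the moderately dense regime of \citet{sc}, with two clusters of sizes $n/3$ and $2n/3$. These are consequences of the proofs, and we report no simulations.

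\paragraph{GGCS can beat uniform sampling.}
Take $T=n^{1/3}$ and $\beta=O(n^{-1/4})$. Both errors of GGCS are $O_{\P}(T^{-3/4}\sqrt{\log T})$. Uniform sampling has imbalance of order $T^{-1/2}$.

\paragraph{A larger coreset can be worse.}
Take $\beta=n^{-1/8}$ and any fixed $s\ge2$. The errors of GGCS tend to zero at $T=0.5\sqrt n$, stay above a positive constant at $T=1.5\sqrt n$, and tend to zero again at $T=n^{2/3}$.

\paragraph{Feedback covers all sizes.}
Here $T_0=O(\log^2n)$. In both models Algorithm~\ref{alg:f} has root mean square error $O(T^{-3/4}\sqrt{\log n})$ for every $T\le n$, with no term depending on $\beta$.

\section{Conclusion and Future Work}\label{sec:concl}

We have proved proportional sampling for the actual output of GGCS, located the coreset size at which this guarantee first fails, and removed the failure by a feedback rule. Three questions remain open. Our analysis keeps $s$ and $K$ fixed and does not cover growing batches. For $s\ge3$ we have not decided the range $2\le\lim\rho\le r_s$. Finally, the threshold is sharp, but we do not claim that the rates in Theorems~\ref{thm:main} and~\ref{thm:fb} are optimal.

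\appendix

\section{Model Assumptions}\label{app:ass}

\begin{assumption}[Stochastic Block Model]\label{a:sbm}
The number $K\ge2$ is fixed, and $\pi_a\ge\pi_{\min}$ for a constant $\pi_{\min}>0$. Distinct nodes $i\in V_a$ and $j\in V_b$ are adjacent with probability $p_{ab}=p_{ba}$, independently over pairs.
\end{assumption}

\begin{assumption}[Sparse Inter-Cluster Connectivity]\label{a:sparse}
$q_{\max}:=\max_{a\ne b}p_{ab}=o(\min_ap_{aa})$.
\end{assumption}

\begin{assumption}[Balanced Intra-Cluster Degree]\label{a:bal}
$n_ap_{aa}=d$ for all $a$, and $d\to\infty$.
\end{assumption}

\begin{assumption}[General Block Structure]\label{a:gen}
$p_{ab}=dB_{ab}/n$, where $\|B\|_2$ and $\|B^{-1}\|_2$ are bounded. Also $d\ge C_1\log n$, where $C_1$ is sufficiently large in terms of these bounds, $K$ and $\pi_{\min}$.
\end{assumption}

When $d\ge C_1\log n$, Assumptions~\ref{a:sbm}--\ref{a:bal} imply Assumption~\ref{a:gen} with $B=\mathrm{diag}(1/\pi_a)+O(\beta)$.

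\section{Deferred Proofs and Other Useful Lemmas}\label{app:proofs}

We first prove Lemma~\ref{lem:score} and three groups of auxiliary lemmas. These reduce balance to a drift condition, describe the scores along the adaptive run, and compute the drift. The proofs of the theorems follow in order.

\subsection{Proof of Lemma~\ref{lem:score}}

We have $\mathbf b=-L\one_S$, so $\mathbf b_k=y_k-d_k\one_S(k)$. For $j\notin S$, substituting this into $L_{:,j}^\top\mathbf b=d_j\mathbf b_j-\sum_{k\in\Nb(j)}\mathbf b_k$ gives \eqref{eq:score}.\qed

\subsection{Notation and a Drift Lemma}

In the analysis of GGCS, the constants $c,C>0$ may depend on $K$, $s$, the limiting cluster proportions and the limit of $\rho$. The sequence $\gamma\to\infty$ grows as slowly as needed. In particular, any fixed power of $\gamma$ times any of the finitely many null sequences in use still tends to zero. All error terms are uniform in $t\le T$.

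Let $a(k)$ be the cluster of node $k$. The quantities $m_a$ and $y_k$ now refer to the selection $S_t$ after $t$ steps. Put
\[
\ell_a=\frac{m_a}{\pi_a},\qquad \tau_a=\frac{d\ell_a}n,\qquad X_t=\Big(\sum_a\pi_a(\ell_a-t)^2\Big)^{1/2},\qquad \zeta=T(d^{-1/2}+\beta).
\]
We call $\ell_a$ the \emph{load} of $V_a$. Since $\sum_a\pi_a\ell_a=t$, we have $X_t\le\max\ell-\min\ell\le CX_t$ and $\I(S_T)\le X_T/T$. Also define
\begin{equation}\label{eq:w}
\delta_a=\sum_bn_bp_{ab}=d(1+O(\beta)),\qquad
w_a=\sum_{b,b'}p_{ab}n_bp_{bb'}m_{b'}=\frac{d^2}{n}\big(\ell_a+O(\beta T)\big).
\end{equation}

Given a filtration $(\F_t)$ to which the run is adapted, let $P_a$ be the probability, given $\F_t$, that step $t+1$ selects a node of $V_a$. Set $\Gamma_t=\sum_a\ell_a(P_a-\pi_a)$. If an adapted process $Y$ has increments bounded by $b$, then Azuma's inequality and a union bound give whp
\begin{equation}\label{eq:az}
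\Big|Y_{t+k}-Y_t-\sum_{i=t}^{t+k-1}\E[Y_{i+1}-Y_i\mid\F_i]\Big|\le6b\sqrt{k\log T}\qquad(0\le t<t+k\le T).
\end{equation}

\begin{lemma}[Confinement]\label{lem:conf}
Let $x>0$ be a deterministic sequence. Each of the following conditions implies $X_T<2x$ whp.
\begin{enumerate}
\item[(a)] There is a deterministic sequence $u\in[0,1]$ with $x(u+x/T)/\log T\to\infty$ such that, whp, $\Gamma_t\le-uX_t$ whenever $x\le X_t\le2x$.
\item[(b)] We have $x/\log T\to\infty$, and whp the following holds whenever $x\le X_t\le2x$: every nonempty proper set $J$ of clusters with $\min_{a\in J}\ell_a-\max_{a\notin J}\ell_a\ge x/\gamma$ satisfies $\sum_{a\in J}(P_a-\pi_a)\le-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The increments of $X$ are bounded, and $\E[X_{t+1}^2-X_t^2\mid\F_t]=2\Gamma_t+O(1)$. Since $X_{t+1}-X_t\le(X_{t+1}^2-X_t^2)/(2X_t)$, the drift of $X$ in $[x,2x]$ is at most $-u+C/x$. If $X$ reaches $2x$, then \eqref{eq:az}, applied to the crossing of this interval, gives
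\[
x-C\le C\sqrt{k\log T}-uk+Ck/x\quad\text{for some }k\le T.
\]
Put $u'=u+x/T$. Then $C/x\le u'/4$ for large $n$, and $C\sqrt{k\log T}\le ku'/4+C^2\log T/u'$. So the right side is at most $x/2+o(x)$. This is a contradiction, because the hypothesis forces $x\to\infty$.

(b) Number the clusters by decreasing load. Summation by parts gives
\[
\Gamma_t=\sum_{k<K}(\ell_k-\ell_{k+1})\sum_{a\le k}(P_a-\pi_a)\le-c\,(X_t-Kx/\gamma)+Kx/\gamma\le-cX_t/2.
\]
Now apply (a).
\end{proof}

\subsection{Scores along the Adaptive Run}

In this subsection $\rho=O(1)$, so $T=o(n)$ and $d=o(n)$. Let $R_t$ be the set of all candidates seen in the first $t$ steps. Let $\F_t$ record the random choices in these steps and all edges incident to $R_t$. Given $\F_t$, the edges inside $V\setminus R_t$ are independent with their original probabilities. The next batch, listed in random order, is within total variation distance $O(T/n)$ of $s$ independent uniform nodes.

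\begin{lemma}[Uniform Estimates]\label{lem:pool}
Whp the following hold for all $t\le T$.
\begin{enumerate}
\item[(a)] $w'_a:=\sum_{k\notin R_t}p_{a,a(k)}y_k=w_a+O(\rho\sqrt d)$.
\item[(b)] At most $C\gamma\rho n$ nodes lie in $R_t$ or have a neighbor in it, and $\sum_ky_k^2\le C\gamma n$. If $t\ge\log T$, then $\sum_ky_k(y_k-1)\le\gamma\rho td$.
\item[(c)] For each $a$, the empirical law of $(y_k)_{k\in V_a}$ is within $o(1)$ of $\Poi(\tau_a)$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the batches from an i.i.d.\ sequence independent of $G$. Let $R^{(t)}$ be the union of its first $2t$ members, and let $R=R^{(T)}$. Each draw is discarded with conditional probability at most $1/4$, so $R_t\subseteq R^{(t)}$ except with probability $e^{-ct}$. Whp this inclusion holds for all $\log T\le t\le T$. We now fix the sequence of batches. The graph keeps its law, and $R$ has at most $2^{2sT}$ subsets, so a union bound over these subsets removes the adaptivity.

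(a) Fix $S\subseteq R$ with $|S|\le T$. Then $\sum_{k\in V_b}y_k$ is a sum of independent variables bounded by $2$, with mean $n_b\sum_{b'}p_{bb'}m_{b'}+O(1)$ and variance $O(Td)$. By Bernstein's inequality it deviates by more than $CT\sqrt d$ with probability at most $e^{-3sT}$, for large $C$. Whp no $S$ has such a deviation. Also, $\sum_{k\in R}|\Nb(k)\cap R|$ has mean $O(T)$, so it is at most $T\sqrt d$ whp. Multiplying by $p_{ab}=O(d/n)$ proves (a).

(b) The sums $\sum_{i\in R}(1+d_i)$ and $\sum_k|\Nb(k)\cap R|^2$ have means $O(\rho n)$. Markov's inequality gives the first two claims. For the third, replacing $S_t$ by $R^{(t)}$ increases $\sum_ky_k(y_k-1)$. The resulting sum is increasing in $t$ and has mean $O(t^2d^2/n)$. It exceeds $\gamma\rho td/2$ with probability $O(t/(\gamma T))$. Sum this over the distinct times $\lceil2^{-i}T\rceil$ and use monotonicity between them.

(c) For fixed $S\subseteq R$, the variables $y_k$ with $k\in V_a\setminus R$ are independent. Each is within $O(\beta+d/n)$ of $\Poi(\tau_a)$ in total variation. For fixed $N$, Hoeffding's inequality shows that the fraction of them equal to $N$ deviates from its mean by more than $d^{-1/4}$ with probability at most $2e^{-cn/\sqrt d}$. This survives the union bound, since $T=O(n/d)$. Finally, $|R|=o(n)$ and the $\tau_a$ are bounded, so convergence for each $N$ gives convergence in total variation.
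\end{proof}

\begin{lemma}[Typical Scores]\label{lem:local}
Put $z_a(N)=2N\delta_a-w_a$. Whp the following holds for all $t<T$. Given $\F_t$, the pairs (cluster, level) of the next candidates are within $o(1)$, in total variation, of independent copies of $(a,N)$ with $a\sim\pi$ and $N\sim\Poi(\tau_a)$. With conditional probability $1-o(1)$, every candidate $j$ is unselected, has $y_j\le\gamma$, and satisfies
\[
|Z_j-z_{a(j)}(y_j)|\le\gamma\sqrt d.
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:pool}(c). Call $j$ \emph{good} at time $t$ if
\begin{itemize}
\item $j\notin R_t$;
\item every $i\in\Nb(j)\cap R_t$ has $a(i)=a(j)$ and $|d_i-\delta_{a(i)}|\le\sqrt{\gamma d}$;
\item $\sum_{i\in\Nb(j)\cap R_t}(1+|\Nb(i)\cap R_t|)\le\gamma^{1/4}$.
\end{itemize}
Being good is $\F_t$-measurable. When $R_t\subseteq R$, it is implied by the same conditions with $R$ in place of $R_t$. For fixed $j\notin R$, the inequalities of Markov and Chebyshev show that the conditions for $R$ fail with probability $O(\beta+\gamma^{-1}+\gamma^{-1/4})$. So whp all but $o(n)$ nodes are good at all times.

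Condition on $\F_t$ and take a good $j\in V_a$. The exposed edges at $j$ contribute at most $\gamma^{1/4}$ to each of $d_j$ and $W_j$, and $y_j\le\gamma^{1/4}$. The rest of $d_j$ has mean $\delta_a+O(1)$ and variance $O(d)$. By Lemma~\ref{lem:pool}(a,b), the rest of $W_j$ has mean $w_a+O(\sqrt d)$ and variance $O(\gamma d)$. Hence, with conditional probability $1-o(1)$, we have $|d_j-\delta_a|\le\sqrt{\gamma d}$ and $|W_j-w_a|\le\gamma^{3/4}\sqrt d$. By \eqref{eq:score}, the error in $Z_j$ is then at most $3\gamma^{3/4}\sqrt d$.
\end{proof}

\subsection{A Race between Levels}

A \emph{race} has $s$ independent entrants. Each has level $N$ with probability $\varphi_N=e^{-\tau}\tau^N/N!$ and is independently \emph{marked} with probability $\theta\in(0,1)$. The levels are ranked in some order and carry signs $\sigma_N=\pm1$. Entrants are ordered by the rank of their level. Within level $N$, marked entrants come first if $\sigma_N=1$ and last if $\sigma_N=-1$. Let $\theta+\Phi$ be the probability that the first entrant is marked.

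The race is \emph{standard} if the levels are ranked by increasing $|2N-\tau|$, with ties in any order, and $\sigma_N=1$ exactly when $2N>\tau$.

\begin{lemma}[Sign of the Drift]\label{lem:race}
Let $\chi(v)=s(s-1)(1-v)^{s-2}$, and let $F_N$ be the total probability of the levels ranked before $N$. Then
\begin{equation}\label{eq:race}
\Phi=\frac{\theta(1-\theta)}2\sum_N\sigma_N\varphi_N^2\,\E\chi(F_N+\varphi_N\xi_N),
\end{equation}
where $\xi_N$ has a triangular density on $[0,1]$ with mode $\theta$ or $1-\theta$. In a standard race, $\Phi<0$ for $0\le\tau<\rho_*$, and $\Phi>0$ for $\tau$ in the range given for $r$ in Theorem~\ref{thm:fail}. For each such $\tau$, the positive lower bound is uniform over standard rankings and over $\theta\in[\pi_{\min},1-\pi_{\min}]$.
\end{lemma}

\begin{proof}
Represent the entrants by uniform points of $[0,1]$. Level $N$ occupies $[F_N,F_N+\varphi_N]$, and its marked part is the first or last fraction $\theta$ of this interval. Let $\mathcal M$ be the marked set and $k(v)=\int_0^v(\one_{\mathcal M}-\theta)$. The smallest point has density $s(1-v)^{s-1}$, so integration by parts gives $\Phi=\int_0^1k\chi$. On the interval of level $N$, the function $k$ is a tent of signed height $\sigma_N\theta(1-\theta)\varphi_N$. This proves \eqref{eq:race}. Note that $\E\xi_N\le2/3$.

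\emph{The case $s=2$.} Here $\Phi=\theta(1-\theta)\sum_N\sigma_N\varphi_N^2$. For $\tau<2$ this has the sign of $\sum_{N\ge1}\tau^{2N}/(N!)^2-1$, which changes at $\rho_*$. For $2k\le\tau<2k+2$ with $k\ge1$, the negative levels are $N\le k$. The integers $N+1,\dots,2k+1-N$ have average $k+1\le\tau$, so the AM--GM inequality gives $\varphi_{2k+1-N}\ge\varphi_N$. The levels above $2k+1$ then make the sum positive.

\emph{The case $s\ge3$, $\tau<1$.} The ranking is $0,1,2,\dots$, and only level $0$ is negative. The claim is clear at $\tau=0$. For $\tau>0$, divide the terms of the sum by $\varphi_0^2\chi(\varphi_0)$. The term of level $0$ has absolute value
\[
\E\Big(\frac{1-\varphi_0\xi_0}{1-\varphi_0}\Big)^{s-2}\ge\frac{1-2\varphi_0/3}{1-\varphi_0}=1+\frac1{3(e^\tau-1)}>1.19.
\]
Level $1$ contributes at most $\tau^2\le1$. Since $(1-\varphi_0-\varphi_1)/(1-\varphi_0)=1-\tau/(e^\tau-1)\le1/2$, the other levels contribute at most $\frac12\sum_{N\ge2}(N!)^{-2}<0.15$. Thus $\Phi<0$.

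\emph{The case $s\ge3$, $1<\tau<2$.} The ranking begins $1,0$, and again only level $0$ is negative. As $\chi$ is nonincreasing, the sum is at least $(\varphi_1^2-\varphi_0^2)\chi(\varphi_1)>0$.

\emph{The case $s\ge3$, $\tau$ large.} The negative levels have total probability at most $e^{-c\tau}$. The level $N=\lfloor\tau\rfloor$ has $\varphi_N\ge c/\sqrt\tau$ and $F_N+\varphi_N\le\P(\Poi(\tau)\le\tau)\le3/4$. So the sum is at least $c/\tau-Ce^{-c\tau}$, with constants depending only on $s$. This is positive for $\tau>r_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\varepsilon\to0$ be the claimed rate, and put $x=\gamma^3T\varepsilon=o(T)$. Then $x/\log T\to\infty$; in part~(ii) this uses $\rho\le T$. It suffices to prove $X_T<2x$ whp for every sufficiently slow $\gamma\to\infty$. Passing to subsequences, we may assume that $\rho\to r\in[0,\rho_*)\cup\{\infty\}$. We verify Lemma~\ref{lem:conf}, so we consider a time $t$ with $x\le X_t\le2x$.

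\paragraph{Case 1: $\rho\to0$.}
\emph{Step 1: Poisson approximation.}
Since $X_t\le Ct$, we have $t\ge cx$. At every step $P_a\ge\pi_{\min}^s-o(1)$, because the whole batch may lie in $V_a$. So \eqref{eq:az} gives $\ell_a\ge ct$. By \eqref{eq:w} and Lemma~\ref{lem:pool}(a),
\begin{equation}\label{eq:lp}
\ell'_a:=nw'_a/d^2=\ell_a+O(\zeta).
\end{equation}
As $\zeta=o(x)$, it follows that $ctd^2/n\le w'_a\le C\nu$.

Except with conditional probability $O(\gamma\rho)$, no candidate lies in $R_t$ or has a neighbor in it. For such a batch, $|Z_j|=W_j=\sum_{k\notin R_t}A_{jk}y_k$. The candidates have level zero, so edges between them do not enter these sums. The sums are therefore conditionally independent, with means $w'_{a(j)}$.

We use the following form of the Stein--Chen bound \citep[Lemma~1.1.1]{bhj}. For any nonnegative integer variable $W$ and any $w>0$, the total variation distance from $W$ to $\Poi(w)$ is at most the supremum of $|\E[wg(W+1)-Wg(W)]|$ over $g$ with $\sup_{m\ge1}|g(m+1)-g(m)|\le1/w$. Let $W=\sum_ky_kI_k$ with independent $I_k\sim\mathrm{Bernoulli}(p_k)$, and let $w=\E W$. The expectation equals
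\[
\sum_kp_ky_k\,\E\big[g(W+1)-g(W-y_kI_k+y_k)\big].
\]
Its absolute value is at most $w^{-1}\sum_kp_ky_k(p_k+y_k-1)$. By Lemma~\ref{lem:pool}(b) and $w'_a\ge ctd^2/n$, this is $O(d/n+\gamma\rho)=O(\gamma\rho)$ for each of our sums.

Thus $P_a=\pi_a\phi_a+O(\gamma\rho)$. Here $\phi_a/s$ is the probability that a $\Poi(w'_a)$ score beats $s-1$ independent rivals drawn from the mixture $\sum_b\pi_b\Poi(w'_b)$, with uniform tie-breaking. We have $\sum_a\pi_a\phi_a=1$, and $\phi_a\ge\phi_b$ if $w'_a\le w'_b$.

\emph{Step 2: The restoring force.}
Let $w_-$ and $w_+$ be the smallest and largest $w'_a$. Put $\sigma=\sqrt{1+w_-}$ and $\Omega=\max\phi-\min\phi$. Break ties by adding independent uniform $[0,1)$ variables to the scores. By Stirling's formula, a perturbed $\Poi(w_-)$ score $\Xi$ has density at least $c/\sigma$ on $I=[\lfloor w_-\rfloor,\lfloor w_-\rfloor+\sigma/2)$. A perturbed $\Poi(w_+)$ score has the law of $\Xi+Y$, where $Y\sim\Poi(w_+-w_-)$ is independent of $\Xi$.

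Consider the following event. All rivals come from a fixed cluster with mean $w_-$, the score $\Xi$ lies in the first third of $I$, the first rival lies in $(\Xi,\Xi+\min\{Y,|I|/3\})$, and the other rivals lie in the last third of $I$. On this event $\Xi$ wins and $\Xi+Y$ loses. Hence
\[
\Omega\ge c\,\E\min\{1,Y/\sigma\}\ge c\,(1-\E e^{-Y/\sigma})\ge c\,\big(1-e^{-(w_+-w_-)/(2\sigma)}\big).
\]
By \eqref{eq:lp}, $w_+-w_-\ge x\nu/(2T)$. Therefore
\[
\Omega\ge cu_0,\qquad u_0:=\min\Big\{1,\frac{x\nu}{T\sqrt{1+\nu}}\Big\}.
\]

\emph{Step 3: The drift.}
Every term on the right of
\[
\sum_a\ell'_a\pi_a(\phi_a-1)=\sum_{a<b}\pi_a\pi_b(\ell'_a-\ell'_b)(\phi_a-\phi_b)
\]
is nonpositive, and the extreme pair contributes at most $-cX_t\Omega$. So
\[
\Gamma_t\le-cX_t\Omega+C\zeta\Omega+C\gamma\rho X_t.
\]
Since $x/T\ge\gamma^3/\sqrt d$ and $1+\nu=1+\rho d\le d$ for large $n$, we have $u_0\ge\min\{1,\gamma^3\rho\}$. Thus $\gamma\rho=o(u_0)$, and $\Gamma_t\le-cu_0X_t$. Finally,
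\[
x(u_0+x/T)\ge\min\big\{x,\ x^2\sqrt{1+\nu}/T\big\}\ge\gamma^3\log T,
\]
so Lemma~\ref{lem:conf}(a) applies.

\paragraph{Case 2: $\rho\to r\in(0,\rho_*)$.}
Let $J$ be as in Lemma~\ref{lem:conf}(b), and put $\tau=td/n$. As $x=o(T)$, every $\tau_a$ equals $\tau+o(1)$. By Lemma~\ref{lem:local} and \eqref{eq:w}, with conditional probability $1-o(1)$ every candidate satisfies
\[
Z_j=2y_jd-\frac{d^2}n\big(\ell_{a(j)}+O(\gamma\zeta)\big)=d\,(2y_j-\tau+o(1)).
\]
Since $\tau$ is bounded away from $1$ from below, a lower level always beats a higher one. The gap in load below $J$ is at least $x/\gamma\ge\gamma^2\zeta$, which dominates the error term. So a candidate from $J$ loses to one outside $J$ when both are at level zero, and wins when both are at the same positive level.

This is the standard race in which the clusters of $J$ are marked. Hence $\sum_{a\in J}(P_a-\pi_a)=\Phi+o(1)$. Fix $r'\in(r,\rho_*)$. By Lemma~\ref{lem:race}, $\Phi$ is continuous and negative on the compact set of $(\tau,\theta)\in[0,r']\times[\pi_{\min},1-\pi_{\min}]$. So Lemma~\ref{lem:conf}(b) applies.

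\paragraph{Case 3: $\rho\to\infty$.}
Here $\varepsilon=\rho^{-1/2}+\beta$, and we let $\F_t$ contain the whole graph. For $S,U\subseteq V$ with $|S|\le T$, the variable $\one_U^\top A\one_S$ has variance $O(\rho n)$. Bernstein's inequality and a union bound over at most $4^n$ pairs give, whp,
\[
|\one_U^\top(A-\E A)\one_S|\le Cn\sqrt\rho\qquad\text{for all such }S,U.
\]
First take $U$ to be the sets where $(A-\E A)\one_S$ is positive and where it is negative. Then take $U=V$, and split $S$ according to the sign of $d_i-\E d_i$. Since $(\E A\,\one_S)_k=\tau_{a(k)}+O(\beta\rho+1)$ and $\E d_i=d+O(\beta d+1)$, we obtain for every such $S$
\begin{equation}\label{eq:l1}
\sum_kv_k\le Cn\rho\varepsilon,\qquad v_k:=|y_k-\tau_{a(k)}|+|d_k-d|\,\one_S(k).
\end{equation}

Call $j$ \emph{regular} if $|d_j-d|\le\gamma d\varepsilon$, at most $\gamma d\varepsilon$ of its neighbors lie in other clusters, and none of its neighbors has degree above $2d$. Since $\rho\le d$, we have $d\varepsilon\ge\sqrt d+\beta d$. So a node is irregular with probability $O(1/\gamma+de^{-cd})$, and whp only $o(n)$ nodes are irregular. Moreover,
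\[
\sum_{j\text{ regular}}\ \sum_{k\in\Nb(j)}v_k\le2d\sum_kv_k.
\]
By \eqref{eq:l1}, for every $S$ all but $o(n)$ nodes $j$ are regular and satisfy both $v_j\le\gamma\rho\varepsilon$ and $\sum_{k\in\Nb(j)}v_k\le\gamma d\rho\varepsilon$. For such $j\notin S$, \eqref{eq:score} gives
\[
Z_j=(d_j+d)y_j-\sum_{k\in\Nb(j)}\tau_{a(k)}+O(\gamma d\rho\varepsilon)=\frac{d^2}n\big(\ell_{a(j)}+O(\gamma T\varepsilon)\big).
\]

Let $J$ be as in Lemma~\ref{lem:conf}(b), and put $\theta=\sum_{a\in J}\pi_a$. The gap below $J$ is at least $\gamma^2T\varepsilon$. So, outside an event of conditional probability $o(1)$, a cluster of $J$ is chosen only if every unselected candidate comes from $J$. As $J$ holds the largest loads, $\sum_{a\in J}m_a\ge\theta t$. Hence at most a fraction $\theta$ of the unselected nodes come from $J$. Given their number, the unselected candidates form a uniform subset of $V\setminus S_t$. There is always at least one, and there are at least two with probability at least $1/4-o(1)$, because $T\le n/2$. Therefore
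\[
\sum_{a\in J}P_a\le\theta-\theta(1-\theta)/4+o(1),
\]
and Lemma~\ref{lem:conf}(b) applies.

\paragraph{The critical point.}
If $\limsup\rho\le\rho_*$, apply part~(i) to the first $\lfloor(1-h)T\rfloor$ steps, for fixed $h\in(0,1)$. The remaining steps change $\I$ by $O(h)$. Let $h\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:fail}}

We use Lemma~\ref{lem:local} and its filtration, and we mark the nodes of $V_2$. Note that $\delta_1-\delta_2=\beta d(\pi_2-\pi_1)\ge c\beta d$. Take $\gamma$ so slow that $\gamma^2/\sqrt d=o(\beta)$ and $\gamma^2\beta\to0$. Define
\[
\alpha_t=\frac{w_1+w_2}{2(\delta_1+\delta_2)},\qquad\psi_t=\frac{w_1-w_2}{2(\delta_1-\delta_2)}.
\]
Then
\begin{equation}\label{eq:sd}
z_1(N)+z_2(N)=2(\delta_1+\delta_2)(N-\alpha_t),\qquad z_1(N)-z_2(N)=2(\delta_1-\delta_2)(N-\psi_t).
\end{equation}
If these two quantities have the same sign, then $|z_1(N)|-|z_2(N)|$ equals the smaller of their absolute values.

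Selecting a node of $V_b$ increases $w_a$ by $(d^2/n)(\one[a=b]/\pi_a+O(\beta))$. So $\alpha_t$ increases by $\Theta(1/T)$ per step, and $\psi_t$ has increments $O(1/(\beta T))$. Call $t$ \emph{exceptional} if $\alpha_t$ is within $\gamma^2/\sqrt d$ of an integer. Every run has $O(T\gamma^2/\sqrt d+1)=o(\beta T)$ exceptional times. At all other times, \eqref{eq:sd} gives
\begin{equation}\label{eq:win}
|z_1(N)|>|z_2(N)|+2\gamma\sqrt d\qquad\text{if }(N-\alpha_t)(N-\psi_t)>0\text{ and }|N-\psi_t|\ge\tfrac14.
\end{equation}

We will compare the algorithm with a race as follows. Suppose that, with conditional probability $1-o(1)$, each marked candidate has a smaller $|Z_j|$ than every unmarked candidate that it precedes in the race. Then $P_2$ is at least the probability that the first entrant is marked, minus $o(1)$.

\paragraph{Step 1: A one-sided barrier.}
We claim that whp
\begin{equation}\label{eq:bar}
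\psi_t<\lfloor\alpha_t\rfloor+\tfrac34\qquad\text{for all }t\le T.
\end{equation}
Suppose that $t$ is not exceptional and that $\psi_t-\lfloor\alpha_t\rfloor\in[\frac14,\frac34]$. Then \eqref{eq:win} holds at every level. Also $\psi_t=O(1)$, so \eqref{eq:w} gives $\ell_1-\ell_2=O(\beta T)$, and both $\tau_a$ equal $td/n+o(1)$.

Consider the race with $\tau=td/n$ that ranks the levels by $|z_2(N)|$ and has all signs positive. By \eqref{eq:win} and Lemma~\ref{lem:local}, the comparison above applies. All terms of \eqref{eq:race} are nonnegative. The term of level zero is bounded below by a positive constant, because $\varphi_0\ge c$ and $1-F_0-\varphi_0\xi_0\ge\varphi_0(1-\xi_0)$. So $P_2\ge\pi_2+c$. The drift of $\psi_t$ is $\Theta(1/(\beta T))$ times $P_1/\pi_1-P_2/\pi_2+O(\beta)$, and is therefore at most $-c/(\beta T)$.

The process $\psi_t-\lfloor\alpha_t\rfloor$ starts at zero, and $\lfloor\alpha_t\rfloor$ never decreases. If \eqref{eq:bar} fails, there are $k$ consecutive steps that start with this process in $[\frac14,\frac34]$ and during which $\psi$ rises by at least $\frac12-o(1)$. By \eqref{eq:az}, that rise is at most
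\[
\frac{C\sqrt{k\log T}-ck+o(\beta T)}{\beta T}\le\frac{C\log T}{\beta T}+o(1)=o(1).
\]
This proves \eqref{eq:bar}. In particular $\psi_t\le C$, so $\ell_1-\ell_2\le C\beta T$. Writing $Y_t=m_2-\pi_2t$, we get $Y_t\ge-C\beta T$ for all $t\le T$.

\paragraph{Step 2: Escape from balance.}
Fix a small $h>0$. If $Y_T\ge hT$, we are done. Otherwise $|Y_t|\le2hT$ for all $t\in[(1-h)T,T]$, by Step~1 and $|Y_{t+1}-Y_t|\le1$. At these times $\tau_1$, $\tau_2$ and $2\alpha_t$ all equal $r+O(h)$. Ignore the $o(T)$ times at which $2\alpha_t$ is within $\sqrt\beta$ of an integer. These include all exceptional times.

Take candidates $i\in V_1$ and $j\in V_2$ at levels $N$ and $N'$, with typical scores as in Lemma~\ref{lem:local}. Then
\[
Z_i-Z_j=2d\,(N-N'+O(h)),\qquad Z_i+Z_j=2d\,(N+N'-2\alpha_t+O(\gamma\beta)).
\]
Since $\gamma\beta=o(\sqrt\beta)$, for $N\ne N'$ the sign of $Z_i^2-Z_j^2$ is that of
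\[
(N-N')(N+N'-2\alpha_t)=(N-\alpha_t)^2-(N'-\alpha_t)^2.
\]
So comparisons between the two clusters at different levels follow the ranking by $|N-\alpha_t|$. For small $h$ this is a standard ranking for $\tau=r$, because $N+N'-2\alpha_t$ has the sign of $N+N'-r$ whenever the latter is nonzero. If $N=N'>r/2$, then $N>\alpha_t$ for small $h$. By \eqref{eq:bar} we then have $N-\psi_t\ge\frac14$, and \eqref{eq:win} shows that $j$ beats $i$.

The comparison therefore applies to a standard race with $\tau=r$ and $\theta=\pi_2$. Replacing $\Poi(\tau_a)$ by $\Poi(r)$ costs $O(h)$. By Lemma~\ref{lem:race}, $\Phi\ge c_0>0$ with $c_0$ independent of $h$. For small $h$ we get $P_2-\pi_2\ge c_0/2$ at all the remaining times. Now \eqref{eq:az} and Step~1 give $Y_T\ge c_0hT/2-o(T)$. In either case $Y_T\ge cT$.\qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

In this proof constants depend only on $\kappa$, and $x_t$ is the vector of counts after $t$ steps. Put $U=I-H/Q$.

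\paragraph{Step 1: Matrix estimates.}
The matrix $DH$ is $A(D-I)^{-1}A$ with its diagonal removed. The latter matrix is positive semidefinite, and its $j$th diagonal entry is at most $d_j/(d_{\min}-1)$. So $D^{1/2}HD^{-1/2}$ is symmetric, with spectrum in $[-1/(d_{\min}-1),1]$.

Each row of $H$ sums to one and has at most $\min\{n,d_{\max}^2\}$ nonzero entries. Hence $M\ge\max\{1/n,d_{\max}^{-2}\}$. For large $C_\kappa$, the hypotheses then give $Q\ge1$ and $Q\ge T/(d_{\min}-1)$. Thus every eigenvalue $\lambda$ of $H$ satisfies
\begin{equation}\label{eq:spec}
-\min\{1,Q/T\}\le\lambda\le1,\qquad 0\le1-\lambda/Q\le1+1/T.
\end{equation}
Conjugation by $D^{1/2}$ changes operator norms by a factor of at most $\sqrt\kappa$. So $\|U^k\|_2\le e\sqrt\kappa$ for $k\le T$.

Since $H_{ji}\le\kappa H_{ij}$, the column sums of $H$ are at most $\kappa$. Every row and column of $H$ thus has squared Euclidean norm at most $\kappa M$. Using $HU^k=H-Q^{-1}\sum_{l<k}HU^lH$, we find for $k\le T$ that
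\begin{equation}\label{eq:rows}
\|e_j^\top HU^k\|_2^2\le CM,\qquad\|e_j^\top HU^k\|_\infty\le M+CTM/Q.
\end{equation}

\paragraph{Step 2: Linear dynamics.}
Let $t_*$ be the first $t$ at which two entries of $Hx_t$ differ by more than $Q/n$. For $t<t_*$ there is no clipping in step $t+1$, and node $i$ is selected with probability
\[
\frac1n-\frac{(Hx_t)_i-\mu(Hx_t)}{Q}\le\frac2n.
\]
For $t<t_*$, let $\eta_{t+1}$ be $x_{t+1}-x_t$ minus its conditional mean. For $t\ge t_*$, let $\eta_{t+1}=0$. These are martingale differences. For every $v$, we have $|v^\top\eta_t|\le2\|v\|_\infty$, and the conditional variance of $v^\top\eta_t$ is at most $2\|v\|_n^2$. For $t<t_*$, the vector $x_{t+1}-Ux_t-\eta_{t+1}$ is constant. Since $U$ maps constant vectors to constant vectors,
\begin{equation}\label{eq:lin}
x_t-\sum_{l=1}^tU^{t-l}\eta_l\in\mathbb R\one\qquad(t\le t_*).
\end{equation}

\paragraph{Step 3: Clipping is rare.}
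If $t_*\le T$, then $|\sum_{l\le t}e_j^\top HU^{t-l}\eta_l|>Q/(2n)$ for some $j$ and some $t\le T$. By \citet{freedman}, a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2v+2bu))$. By \eqref{eq:rows} and a union bound,
\[
\P(t_*\le T)\le2nT\exp\Big(-c\min\Big\{\frac{Q^2}{nMT},\frac Q{nM}\Big\}\Big)\le n^{-4}
\]
when $C_\kappa$ is large.

\paragraph{Step 4: The error.}
We may assume $\mu(f)=0$. Write $f=H^\top g+f'$. By \eqref{eq:lin} and orthogonality of martingale differences,
\[
\E\big[(f^\top x_T)^2;\,t_*>T\big]\le2\sum_{k<T}\|(U^\top)^kf\|_n^2
\le CT\|f'\|_n^2+C\|g\|_n^2\max_\lambda\sum_{k<T}\lambda^2(1-\lambda/Q)^{2k},
\]
where $\lambda$ ranges over the eigenvalues of $H$. For $\lambda\ge0$ the last sum is at most $Q\lambda\le Q$. For $\lambda<0$ it is at most $e^2T\lambda^2\le e^2Q$, by \eqref{eq:spec}. Dividing by $T^2$ gives the stated bound on the event $t_*>T$.

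The event $t_*\le T$ contributes at most $n^{-4}\|f\|_\infty^2\le n^{-3}\|f\|_n^2\le Cn^{-3}(\|g\|_n^2+\|f'\|_n^2)$. This is absorbed because $Q\ge1$ and $T\le n$.\qed

\subsection{Proof of Theorem~\ref{thm:fb}}

Let $\delta_a=d\sum_bB_{ab}\pi_b$. The entries of $B$ are nonnegative and its rows have norm at least $1/\|B^{-1}\|_2$, so $cd\le\delta_a\le Cd$. By Chernoff bounds, whp every node of $V_a$ has $dB_{ab}\pi_b+O(\sqrt{d\log n})$ neighbors in $V_b$, and any two nodes have $O(\log n+d^2/n)$ common neighbors. On this event all degrees are $\Theta(d)$ and $nM\log n\le CT_0$. So Lemma~\ref{lem:fixed} applies for large $C_0$.

Define the $K\times K$ matrix $\bar P$ by $\bar P_{ab}=dB_{ab}\pi_b/\delta_a$. It has a bounded inverse. Let $g$ take the value $\bar g_a$ on $V_a$. Applying the neighbor counts to the inner sum and then to the outer sum, we get
\[
(H^\top g)_i=\sum_{k\in\Nb(i)}\frac1{d_k-1}\sum_{j\in\Nb(k)\setminus\{i\}}\frac{g_j}{d_j}
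=(\bar P^2\bar g)_{a(i)}+O\Big(\|\bar g\|_\infty\sqrt{\tfrac{\log n}d}\Big).
\]
Now let $f$ be constant on clusters, and let $\bar f$ list the values of $f-\mu(f)\one$. Choosing $\bar g=\bar P^{-2}\bar f$ in Lemma~\ref{lem:fixed} bounds the mean square error by $C\|f\|_n^2\,(Q/T^2+\log n/(dT))$. If $T_0\le T\le n$, then $Q/T\le C\sqrt{T_0/T}$ and $(\log n)/d\le\sqrt{T_0/T}$. If $T<T_0$, choose $g=0$ instead. In both cases
\begin{equation}\label{eq:cc}
\E\big[|\hat\mu_S(f)-\mu(f)|^2\mid G\big]\le\frac{C\|f\|_n^2}{T}\min\Big\{1,\sqrt{T_0/T}\Big\}.
\end{equation}
Summing over $f=\one_{V_a}$ proves \eqref{eq:fb}.\qed

\subsection{Proof of Theorem~\ref{thm:mean}}

\paragraph{Step 1: The low eigenspace.}
Let $\mathcal U$ be the space of signals that are constant on clusters. It is invariant under $\E L$, with eigenvalues $O(\beta d)$. On $\mathcal U^\perp$ the eigenvalues of $\E L$ are the numbers $\delta_a\ge d$.

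The matrix Bernstein inequality \citep{tropp} concerns a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $b$, whose expected squares have a sum of norm at most $v$. The norm of such a sum exceeds $u$ with probability at most $2n\exp(-u^2/(2v+2bu/3))$. Apply it to
\[
L-\E L=\sum_{i<j}(A_{ij}-\E A_{ij})(e_i-e_j)(e_i-e_j)^\top,
\]
with $b=2$ and $v=O(d)$. For large $C_1$, whp $\|L-\E L\|_2\le d/8$. Weyl's inequality then gives $\lambda_{K-1}\le d/4$ and $\lambda_K\ge d/2$.

Let $u\in\mathcal U$ be an eigenvector of $\E L$ with $\|u\|_2=1$ and eigenvalue $\lambda=O(\beta d)$. Its entries are $O(n^{-1/2})$, and only edges between clusters contribute to $Lu$. So $\E\|(L-\lambda I)u\|_2^2=\E\|(L-\E L)u\|_2^2\le C\beta d$. When $\lambda_K\ge d/2$, the component of $u$ orthogonal to $PW_\omega(L)$ has norm at most $4\|(L-\lambda I)u\|_2/d$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $PW_\omega(L)$ and $\mathcal U$. Both have rank $K$, so summing over an eigenbasis of $\mathcal U$ gives
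\[
\vartheta^2:=\|(I-\Pi)\Pi_0\|_F^2=K-\mathrm{tr}(\Pi\Pi_0)=\|(I-\Pi_0)\Pi\|_F^2=O_{\P}(\beta/d).
\]

\paragraph{Step 2: Proof of (i).}
Put $\Lambda=\hat\mu_S-\mu$. With respect to $\|\cdot\|_n$, this functional has norm $\mathcal E(S)$ on $PW_\omega(L)$ and norm $X_T/T$ on $\mathcal U$. The second of these is the main term in (i). Take a $\|\cdot\|_n$-orthonormal basis of each space, depending only on $G$. Subtract from each basis vector its projection onto the other space, and call the remainders $f'_1,\dots,f'_{2K}$. Then
\[
|\mathcal E(S)-X_T/T|\le\sum_k|\Lambda(f'_k)|,\qquad\|f'_k\|_n\le\vartheta.
\]
Both spaces contain the constants, so $\mu(f'_k)=0$. Given $G$ and the past, a step of Algorithm~\ref{alg:g} selects any given node with probability at most $2s/n$, since that node must be in the batch. Hence $\E[|\Lambda(f'_k)|\mid G]\le2s\vartheta$. Markov's inequality proves the displayed formula. The consequences follow because $\sqrt{\beta/d}\le d^{-1/2}\le\rho^{-1/2}$ for large $n$.

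\paragraph{Step 3: Proof of (ii).}
For a $\|\cdot\|_n$-orthonormal basis $f_1,\dots,f_K$ of $PW_\omega(L)$, we have $\mathcal E(S)^2=\sum_k\Lambda(f_k)^2$. Apply \eqref{eq:cc} to $\Pi_0f_k$, and apply Lemma~\ref{lem:fixed} with $g=0$ to $(I-\Pi_0)f_k$. This gives
\[
\E[\mathcal E(S)^2\mid G]\le\frac CT\Big(\min\big\{1,\sqrt{T_0/T}\big\}+\vartheta^2\Big).
\]
Since $\beta\to0$, whp $\vartheta^2\le1/d\le\min\{1,\sqrt{T_0/T}\}$ for all $T\le n$.\qed

\end{document}
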